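\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,dsfont,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\algnewcommand{\Init}[1]{\item[\textbf{Initialize:}]{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Db}{\bar{D}}
\newcommand{\Le}{L^{\mathrm{e}}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Br}{Br}

\title{The Price of Revisions in Non-stochastic Bandits}
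\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with evolving observations when only the \emph{running total} of each action is required to be accurate. The report about a single round may be arbitrary, and may be rewritten at every step until the truth arrives $d$ rounds later. With full information the regret is known to be $\widetilde{O}(\sqrt{T+D})$, where $D$ is the inaccuracy of the totals. A bandit agent never sees these totals, and the known bound charges it for every wrong report.

We show that a bandit agent can guarantee regret $\widetilde{O}(\sqrt{KT+D}+K^{1/3}d^{2/3})$. This is minimax optimal up to logarithms for all $d\le K^{1/4}T^{3/4}$, and is meaningful even if the truth never arrives. Against comparators with $S\ge1$ switches we determine the minimax regret for all parameters: it is $\widetilde{\Theta}(\sqrt{S(KT+D)}+(S^2KTd)^{1/3})$, capped at $T$. The second term is present even when all totals are exact, in which case a full-information agent pays nothing for revisions. In particular, allowing a single switch can change the exponent of $T$.
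\end{abstract}

\section{Introduction}\label{sec:intro}
It is often easier to know how much an action has earned overall than to know when it earned it. An advertising system may count the purchases due to a campaign correctly, yet keep changing its opinion about which impressions caused them. Its individual reports can then be wrong for a long time while their sum is right.

Bar-On and Mansour \citep{BM25} introduced a model of such evolving observations. Their full-information guarantee depends only on the error in the reported totals, so it lets errors cancel. Their bandit guarantee adds up the magnitudes of all individual errors, and requires the reports to settle quickly. We ask whether a bandit agent, who sees just one entry from each round, can also learn from totals alone.

\paragraph{Accurate totals}
There are $K\ge2$ actions and $T\ge 2$ rounds. An oblivious adversary fixes losses $\ell_t\in[0,1]^K$ and reports $\ell_\tau^{(t)}\in[0,1]^K$ for all $\tau\le t$. In round $t$ the agent plays $a_t$, suffers $\ell_{t,a_t}$, and then sees $\ell^{(t)}_{\tau,a_\tau}$ for every $\tau\le t$. An instance has \emph{window} $d\in\{0,\dots,T\}$ if $\ell^{(t)}_\tau=\ell_\tau$ whenever $t\ge\tau+d$. Window $T$ imposes no restriction. Following \citep{BM25}, let
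\[
L_t=\sum_{\tau<t}\ell_\tau,\qquad \Le_t=\sum_{\tau<t}\ell_\tau^{(t-1)},\qquad E_t=\Le_t-L_t,\qquad D=\sum_{t=1}^T\|E_t\|_\infty .
\]
Note that $D\le dT$. The agent knows $K$, $T$, $d$ and a bound $\Db\ge D$. Its regret against $S$ switches is
\[
R_S(T)\triangleq\max_{a_1^*,\dots,a_T^*}\E\left[\sum_{t=1}^T\left(\ell_{t,a_t}-\ell_{t,a_t^*}\right)\right],
\]
where the maximum is over sequences that change action at most $S$ times. Thus $R_0$ is the usual regret.

The bounds of \citep{BM25} on $R_0$ are $\widetilde{O}(\sqrt{T+D})$ with full information, and $\widetilde{O}(\sqrt{KT+\Lambda})$ with bandit feedback and $d=O((T/K)^{1/4})$. Here
\[
\Lambda=\sum_{t}\sum_{\tau\le t}\min\left\{1,\|\ell_\tau^{(t)}-\ell_\tau\|_2\right\}\ \ge\ D,
\]
and $\Lambda$ can be of order $dT$ while $D=0$.

\subsection{Contributions and outline}
\paragraph{Fixed comparator} Theorem \ref{thm:static} gives an efficient bandit algorithm with
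\[
R_0(T)=\widetilde{O}\left(\sqrt{KT+\Db}+K^{1/3}d^{2/3}\right).
\]
This replaces $\Lambda$ by $D$, and it is optimal up to logarithms for all windows up to $K^{1/4}T^{3/4}$. For longer windows we do not know whether the second term is necessary.

\paragraph{Switching comparator} For every $S\ge1$ and all $K,T,d$ and $\Db\le dT$, Theorems \ref{thm:switch} and \ref{thm:lower} show that the minimax value of $R_S(T)$ is
\[
\widetilde{\Theta}\left(\min\left\{T,\ \sqrt{S(KT+\Db)}+(S^2KTd)^{1/3}\right\}\right).
\]
We call the last term the \emph{price of revisions}. It is specific to bandit feedback: when $D=0$, a full-information agent recovers $\ell_t=\Le_{t+1}-\Le_t$ and is unaffected by $d$. The table gives the bandit rates for constant $K$ and $D=0$, without logarithms. Starred entries are minimax optimal.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=T^{1/2}$ & $d=T^{3/4}$ & $d=T$\\
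\midrule
$R_0$, by waiting for the truth \citep{CGMM16} & $T^{3/4}$ & $T^{7/8}$ & $T$\\
$R_0$, Theorem \ref{thm:static} & $T^{1/2}\ (*)$ & $T^{1/2}\ (*)$ & $T^{2/3}$\\
$R_1$, Theorem \ref{thm:switch} & $T^{1/2}\ (*)$ & $T^{7/12}\ (*)$ & $T^{2/3}\ (*)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Technique} Importance weighting estimates the reported totals without bias. However, the adversary can change the distribution of the estimation noise in every round, and any nonlinear decision rule turns this into a bias. Section \ref{sec:ftrl} deals with this in two steps. Random rounding makes the expected decision almost a function of the totals, with an error governed by the curvature of the rule. We then use a rule that is exactly linear near its starting point, and that earns negative regret whenever it leaves this region. Section \ref{sec:blocks} builds the bandit algorithms from this rule, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:apps} lists applications. The lemmas are proved in the appendix.

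\subsection{Additional related works}
Delayed adversarial feedback is well understood \citep{WO02,CGMM16,ZS20,HZLRC23}, and hints for the missing losses are studied with full information in \citep{FOC21}. Corruption budgets such as that of \citep{LMP18} add up magnitudes, as $\Lambda$ does. With composite anonymous feedback \citep{CGM18,WSZ22} the agent sees sums of pieces of its own losses. Here, loss can also move between rounds in which an action was played and rounds in which it was not. Rates of order $T^{2/3}$ are known for other reasons, notably switching costs \citep{DDKP14}. Our agent may switch for free.

We borrow several tools. The comparison of unequal trials with equal ones goes back to Hoeffding \citep{H56}, and smoothed potentials are used as in \citep{ALST14}. Across blocks we combine importance weighting \citep{ACFS02}, interleaving \citep{WO02}, specialists \citep{FSSW97} and fixed share \citep{HW98}. Negative regret is exploited in other bandit problems in \citep{AC16,ALNS17,Z26}. Our lower bound begins, like that of \citep{DGS15}, by finding an interval in which some action is rarely played.

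\section{Locally Linear FTRL}\label{sec:ftrl}
We write $\|\cdot\|$ for $\|\cdot\|_\infty$ and set $\iota=\ln T$. For the upper bounds we may assume that $K\le T$ and that $T$ exceeds an absolute constant. The letters $C,c$ denote positive absolute constants that may change from line to line. A further absolute constant $\epsilon\le10^{-3}$ is chosen small enough for the proofs. The constants $C,c$ do not depend on $\epsilon$, while $O(\cdot)$ may.

Given a block length $n\in\mathbb{N}$ and a learning rate $\eta$, put
\[
q=\epsilon^{-3}\iota\eta^2n,\qquad h=2/q,\qquad N=2n,\qquad \rho=100\iota/\eta .
\]
We always require $(n,\eta)$ to be \emph{admissible}, meaning that
\begin{equation}\label{eq:adm}
d\le n\le T,\qquad \eta n\ge1,\qquad Kq\le\epsilon .
\end{equation}
This section treats a single block. Fix a set of actions $\cA$ and a distribution $P$ with full support on it. All vectors are indexed by $\cA$.

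\paragraph{Rounded estimates}
A \emph{table} $z$ consists of $N$ rows $z_\tau\in[-2,2]^{\cA}$. Each row independently receives at most one \emph{label}, which is $i$ with probability $q$ for each $i\in\cA$. For a row labeled $i$ we read only $z_{\tau,i}$, and set $\hat z_\tau=\pm h\ee_i$ with probabilities $\frac12\pm\frac14z_{\tau,i}$. For an unlabeled row we set $\hat z_\tau=0$. The \emph{rounded estimate} $\Zh=\sum_\tau\hat z_\tau$ has mean $\sum_\tau z_\tau$.

We write $\E_z$ for expectation under the table $z$. For a vector $X$ with $\|X\|\le 2N$, we write $\E_X$ for expectation under the \emph{flat} table, all of whose rows equal $X/N$.

\paragraph{Regularization}
Fix a smooth $\chi:\mathbb{R}\to[\frac12,3]$ with bounded derivative and with $\chi(s)=1/(1+s)$ on $[-\frac12,\frac12]$. Let $\phi(s)=\exp\int_0^s\chi$. Then
\begin{equation}\label{eq:phi}
\phi(s)=1+s\ \text{ for }|s|\le\tfrac12,\qquad \phi/2\le\phi'\le3\phi,\qquad|\phi''|\le C\phi .
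\end{equation}
Define the regularizer and its potential by
\[
\Psi(p)=\sum_iP_i\int_1^{p_i/P_i}\phi^{-1}(r)\,dr,\qquad W(x)=\min_p\left(p\cdot x+\Psi(p)\right),
\]
where $p$ ranges over distributions on $\cA$. The Follow-The-Regularized-Leader (FTRL) decision is the minimizer $F(x)=\nabla W(x)$. It is given by
\[
F_i(x)=P_i\,\phi(\theta_i(x)),\qquad\theta_i(x)=\mu(x)-x_i,
\]
where the scalar $\mu(x)$ makes the coordinates sum to one. The map $F$ is affine as long as all $|\theta_i|\le\frac12$. We measure the departure from this region by
\[
\kappa(x)=\sum_i\left(P_i+F_i(x)\right)\one\left[|\theta_i(x)|>\tfrac14\right]\in[0,2].
\]
Note that $F(0)=P$ and $W(0)=\kappa(0)=0$.

In step $j\in[n]$ of the block, given a rounded estimate $\Zh_j$ of the loss accumulated in the block so far, we use
\begin{equation}\label{eq:rule}
p_j=\beta_jF(\eta\Zh_j)+(1-\beta_j)F(\eta\Zh_j/2),\qquad\beta_j=\frac{n+1-j}{n}.
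\end{equation}
The gradual move to the smaller learning rate is the source of the negative regret.

\subsection{Analysis}
The first lemma shows that $\kappa$ bounds the curvature of $F$ from above, and the gain from halving the learning rate from below.

\begin{restatable}{lemma}{lemreg}\label{lem:reg}
For every $x$, with $\mathcal{B}=\{y:\|y-x\|\le\frac18\}$, the following hold.
\begin{enumerate}
\item[(a)] $\|\partial_iF(x)\|_1\le6F_i(x)$, and $F_i(y)\le e^{6\|y-x\|}F_i(x)$ for all $y$. If $x_i\ge x_j$, then $F_i(x)\le(P_i/P_j)e^{-(x_i-x_j)/2}$.
\item[(b)] $\sum_{i,j}\sup_{\mathcal{B}}\|\partial_i\partial_jF\|_1\le C\kappa(x)$. For $y\in\mathcal{B}$ and any $v$, with $\Var_P(v)=\sum_iP_i(v_i-P\cdot v)^2$,
\[
\left|v^\top\nabla^2W(y)v+\Var_P(v)\right|\le C\|v\|^2\kappa(x),\qquad\sum_iP_i\one[F_i(y)<P_i/2]\le\kappa(x).
\]
\item[(c)] $2W(x/2)-W(x)\ge c\left(\kappa(x)+\kappa(x/2)\right)$. Also, $\Psi(p)\le2\KL(p\|P)$ for all $p$.
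\end{enumerate}
\end{restatable}

For $\alpha>0$ let $W_\alpha(X)=W(\alpha X)/\alpha$, and define the smoothed potential
\[
V_\alpha(X)=\E_X[W_\alpha(\Zh)]-\E_0[W_\alpha(\Zh)].
\]
It depends only on totals. The key lemma says that the expected decision follows its gradient, however the adversary spreads the totals over the rows.

\begin{restatable}{lemma}{lemsample}\label{lem:sample}
Let $\alpha\in\{\eta,\eta/2\}$, $\|X\|\le2n$ and $\|v\|\le2$. Let $z$ be any table and $\nu=\|\sum_\tau z_\tau-X\|$. Then
\begin{align}
\left|\E_z[F(\alpha\Zh)]\cdot v-\left(V_\alpha(X+v)-V_\alpha(X)\right)\right|&\le C\eta(1+\nu)+C\eta^2(n+h^2)\kappa(\alpha X),\label{eq:grad}\\
|V_\alpha(X)-W_\alpha(X)|&\le C\eta n+C\epsilon^2\kappa(\alpha X)/\eta.\label{eq:value}
\end{align}
\end{restatable}

Denote $\mix_\alpha(P,X)=-\frac1\alpha\ln\sum_iP_ie^{-\alpha X_i}$ and $\Xi=\eta^2n^2\,\one[\eta^3n^2>\epsilon]$. Summing over the block gives the following guarantee.

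\begin{restatable}{lemma}{leminner}\label{lem:inner}
Fix $x_1,\dots,x_n\in[-2,2]^{\cA}$ and let $Y_j=\sum_{r<j}x_r$. Suppose that each $\Zh_j$ is distributed as the rounded estimate of a fixed table whose total is within $\nu_j$ of $Y_j$. The joint distribution of the $\Zh_j$ is arbitrary. With $p_j$ as in Eq. (\ref{eq:rule}) and $\omega_j=\sum_iP_i\one[p_{j,i}<P_i/2]$,
\[
\sum_{j=1}^n\E\left[p_j\cdot x_j+\frac{\eta}{q}\,\omega_j\right]\le\mix_{\eta/8}(P,Y_{n+1})+C\eta\sum_{j=1}^n(1+\nu_j)+C\,\Xi .
\]
\end{restatable}

The usual variance term, which would be $\eta n/q$, does not appear on the right. The term $\Xi$ vanishes when $n\le\sqrt\epsilon\,\eta^{-3/2}$, which is the origin of the window $T^{3/4}$.

\section{Blocked FTRL}\label{sec:blocks}
We pad the game with rounds $t\le0$ and $t>T$ whose losses and reports are zero. We set $\ell_\tau^{(t)}=0$ for $\tau>t$, and treat reports made at times $t\ge T$ as exact. This does not affect the regret, and it gives $E_t=0$ outside $[T]$. Draw an offset $o$ uniformly from $\{0,\dots,n-1\}$. Block $b$ is $I_b=\{s_b,\dots,s_{b+1}-1\}$, where $s_b=1-o+(b-1)n$. Let $B$ be the block containing $T$, so that $Bn\le3T$ and $B\le T+1$. Put $X_b=\sum_{t\in I_b}\ell_t$.

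Algorithm \ref{alg:main} has two inputs that we specify later. One is a nonempty \emph{active set} $\cA_b\subseteq[K]$ for each block, chosen before block $b-2$ begins. The other is a \emph{discount} $u_t\in\{0,2\}^K$ for each round. For $t\in I_b$ let $U_t=\sum_{s_b\le\tau<t}u_\tau$.

\paragraph{Inside a block}
In round $t\in I_b$ we use the table
\begin{equation}\label{eq:table}
z^{(t)}_\tau=\ell_\tau^{(t-1)}-\ell_\tau^{(s_b-1)}-U_t/N,\qquad\tau\in I_{b-1}\cup I_b,
\end{equation}
restricted to $\cA_b$. Since $n\ge d$, reports about earlier blocks no longer change. Hence
\begin{equation}\label{eq:total}
\sum_\tau z_\tau^{(t)}=\Le_t-\Le_{s_b}-U_t=Y_t+E_t-E_{s_b},\qquad\text{where }Y_t=\sum_{s_b\le\tau<t}(\ell_\tau-u_\tau).
\end{equation}
Some rounds of $I_{b-1}\cup I_b$ are exploration rounds called \emph{$b$-probes}. A row $\tau<t$ gets label $i$ if round $\tau$ was a $b$-probe of action $i$, in which case the agent knows $z^{(t)}_{\tau,i}$. Rows $\tau\ge t$ equal the known vector $-U_t/N$, and get freshly simulated labels. The rounding is redrawn in every round.

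\paragraph{Across blocks}
Let $\pi_t$ be the distribution of $a_t$ given the past and $p_t$. By the end of block $b+1$ the agent has seen its true losses from block $b$, and it computes
\[
\Xh_{b,i}=\sum_{t\in I_b}\frac{\ell_{t,i}\one[a_t=i]}{\pi_{t,i}},\qquad\widehat M_b=\mix_{\eta/16}(P_b,\Xh_b).
\]
Even and odd blocks have separate weight vectors. The one belonging to block $b$ is updated by
\begin{equation}\label{eq:update}
w_i\gets1+w_i\exp\left(\frac{\eta}{16}\left(\widehat M_b-\Xh_{b,i}\right)\one[i\in\cA_b]\right).
\end{equation}

\begin{algorithm}[t]
\caption{\label{alg:main} Blocked FTRL}
\begin{algorithmic}[1]
\Parameters{Admissible $(n,\eta)$; $0\le q_0\le\frac1{4K}$; rules for $\cA_b$ and $u_t$.}
\Init{Draw $o$; set both weight vectors to all ones; simulate the $1$-probes of block $0$.}
\For{$b=1$ \textbf{to} $B$}
\State Let $P_b$ be the weight vector of parity $b$, restricted to $\cA_b$ and normalized.
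\For{$t\in I_b$}
\State Form the rounded estimate $\Zh_t$ of the table in Eq. (\ref{eq:table}).
\State Compute $p_t$ from $\Zh_t$ by Eq. (\ref{eq:rule}), with $P=P_b$ and $j=t-s_b+1$.
\State Draw one of the following mutually exclusive outcomes:
\Statex \hspace{4.5em} for each $i\in\cA_b$, with probability $q$, play $i$ as a $b$-probe;
\Statex \hspace{4.5em} for each $i\in\cA_{b+1}$, with probability $q$, play $i$ as a $(b+1)$-probe;
\Statex \hspace{4.5em} for each $i\in[K]$, with probability $q_0$, play $i$;
\Statex \hspace{4.5em} with the remaining probability $1-\gamma_b\ge\frac12$, play $a_t\sim p_t$.
\EndFor
\State If $b\ge2$, apply Eq. (\ref{eq:update}) for block $b-1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We condition on the offset until the last step of each proof. Let $\cF_b$ be generated by everything drawn before block $b-1$ begins. It determines $\cA_b$, $\cA_{b+1}$ and $\gamma_b$. It also determines $P_b$, because the losses are fixed and $P_b$ involves only blocks up to $b-2$. Given $\cF_b$, the $b$-probes are independent across rounds, so Lemma \ref{lem:inner} applies. Define
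\[
G_b=\E\left[\sum_{t\in I_b}p_t\cdot(\ell_t-u_t)\,\middle|\,\cF_b\right],\qquad D_b=\sum_{t\in I_b}\|E_t-E_{s_b}\|.
\]

\begin{restatable}{lemma}{lemouter}\label{lem:outer}
Suppose that the discounts are deterministic, and let $r_b=C(\eta Kn+\eta D_b+\Xi)$ for a large enough $C$.
\begin{enumerate}
\item[(a)] For every block, $G_b\le\min_{i\in\cA_b}\sum_{t\in I_b}(\ell_{t,i}-u_{t,i})+\rho+r_b$.
\item[(b)] For every action $i$ and every interval $\mathcal{I}$ of blocks,
\[
\sum_{b\in\mathcal{I}}\E\left[\one[i\in\cA_b](G_b-X_{b,i})\right]\le\rho+\sum_{b\in\mathcal{I}}r_b.
\]
\end{enumerate}
\end{restatable}

Let $r=\sum_br_b$. Each round starts a block with probability $1/n$, so averaging over the offset gives
\begin{equation}\label{eq:r}
\E_o\sum_bD_b\le2D,\qquad\E_o[r]\le C\left(\eta KT+\eta D+\Xi T/n\right).
\end{equation}

\subsection{Fixed comparator}
Here we use no discounts. Probing all actions all the time could cost $KqT$, which is too much, so we probe only actions that are not far behind. Let $L_b^*=\min_iL_{s_b,i}$, and let $g_{b,i}=L_{s_b,i}-L_b^*$ be the \emph{gap} of action $i$. The agent estimates it by
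\[
\hat g_{b,i}=\sum_{b'\le b-4}\Xh_{b',i}-\min_j\sum_{b'\le b-4}\Xh_{b',j},
\]
which is available before block $b-2$ begins. With $H=100\iota n$ and independent standard exponential variables $\Theta_b$, it sets
\begin{equation}\label{eq:active}
\cA_b=\left\{i:\hat g_{b,i}\le(3+\Theta_b)H\right\}.
\end{equation}

Probing an action costs $q$ times the growth of its gap. The gap of an active action can keep growing only if it also shrinks, and when it shrinks quickly, Lemma \ref{lem:outer}(a) gives the agent negative regret. The next lemma makes this precise. Let $\Gamma_b=G_b-(L^*_{b+1}-L^*_b)$ and $\Gamma=\sum_b\E[\Gamma_b]$, so that $\Gamma$ is the regret of the distributions $p_t$.

\begin{restatable}{lemma}{lemstatic}\label{lem:static}
Use Eq. (\ref{eq:active}) and $u_t=0$, and suppose that $1/q_0\le n$ and $T/q_0\le n^2$. Then $\Gamma\le\rho+r+1$, and the regret given the offset is at most
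\[
\Gamma+CKq\left(H+B\rho+r+1-\Gamma\right)+6Kq_0T+1 .
\]
\end{restatable}

\begin{theorem}\label{thm:static}
There is a bandit algorithm that, on every instance with window $d$ and $D\le\Db$, guarantees
\[
R_0(T)=O\left(\left(\sqrt{KT+\Db}+K^{1/3}d^{2/3}\right)\ln^2T\right).
\]
\end{theorem}
\begin{proof}
Let $R_*=\sqrt{KT+\Db}+K^{1/3}d^{2/3}$. We may assume $T\ge\epsilon^{-5}\iota^2R_*$, since otherwise any algorithm will do. As $R_*^2\ge KT$, this gives $R_*/K\ge T/R_*\ge\epsilon^{-5}\iota^2$. Choose
\[
\eta=\frac{\epsilon}{R_*},\qquad n=\min\left\{T,\left\lceil R_*^{3/2}/\sqrt K\right\rceil\right\},\qquad q_0=\frac{R_*}{KT}.
\]
Then $n\ge d$, $\eta n\ge1$, $Kq\le2\epsilon^{-1}\iota\sqrt{K/R_*}\le\epsilon$ and $Kq_0\le\frac14$. Moreover $\eta^3n^2\le4\epsilon^3$, so $\Xi=0$. Finally, $1/q_0\le R_*\le n$ and $T/q_0\le\min\{T^2,R_*^3/K\}\le n^2$.

Thus Lemma \ref{lem:static} applies. For small $\epsilon$ the coefficient $1-CKq$ of $\Gamma$ lies in $[0,1]$, so we may substitute the upper bound on $\Gamma$. By Eq. (\ref{eq:r}),
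\[
R_0(T)=O\left(\rho+\eta(KT+D)+KqH+KqB\rho+R_*\right).
\]
The first two terms are $O(\iota R_*)$. The next two are $O(\iota^2Kn^2/R_*^2)$ and $O(\iota^2KT/R_*)$, and both are $O(\iota^2R_*)$.
\end{proof}

\subsection{Switching comparator}
Now any action may become relevant at any time, so we take $\cA_b=[K]$ and $q_0=0$. A block can be much longer than $1/\eta$, so we must also follow switches inside it. To do so we discount the losses of actions that fall far behind. The discounts are computed from a separate sample, on which the analysis can condition.

\paragraph{Survey wrapper}
Independently, each round is a \emph{survey} of action $i$ with probability $q$ for each $i$, and is otherwise ordinary. In a survey the agent plays the surveyed action, and in an ordinary round it follows Algorithm \ref{alg:main}. That algorithm is run on the \emph{thinned instance}, in which all losses and reports of survey rounds are replaced by zero. Its feedback for a survey round is therefore known, whichever action it chose. We mark the losses and errors of the thinned instance by primes, and $Y_t$, $G_b$, $r_b$ now refer to that instance. For $t\in I_b$ the wrapper uses the original reports to compute
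\[
\widetilde Y_{t,i}=\frac{1-Kq}{q}\sum_{s_{b-1}\le\tau<t}\one[\tau\text{ surveys }i]\left(\ell^{(t-1)}_{\tau,i}-\ell^{(s_b-1)}_{\tau,i}\right)-U_{t,i},
\]
and it sets
\[
u_{t,i}=2\cdot\one\left[\widetilde Y_{t,i}\ge\min_j\widetilde Y_{t,j}+2\rho\right].
\]

\begin{restatable}{lemma}{lemswitch}\label{lem:switch}
For every admissible $(n,\eta)$ and every $S\ge1$, the wrapped algorithm satisfies
\[
R_S(T)\le C\left(S\rho+\eta(KT+D)+KqT\right).
\]
\end{restatable}

\begin{theorem}\label{thm:switch}
For every $1\le S\le T$ there is a bandit algorithm that, on every instance with window $d$ and $D\le\Db$, guarantees
\[
R_S(T)=O\left(\left(\sqrt{S(KT+\Db)}+(S^2KTd)^{1/3}\right)\ln T\right).
\]
\end{theorem}
\begin{proof}
Let $R_*=\sqrt{S(KT+\Db)}+(S^2KTd)^{1/3}$, and assume $T\ge3\epsilon^{-4}\iota R_*$, as we may. Choose $\eta=S/R_*\le1$ and $n=\max\{d,\lceil1/\eta\rceil\}\le d+2/\eta$. Then
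\[
KqT\le\epsilon^{-3}\iota\left(\frac{S^2KTd}{R_*^2}+\frac{2SKT}{R_*}\right)\le3\epsilon^{-3}\iota R_* .
\]
Hence $(n,\eta)$ is admissible, and each term in Lemma \ref{lem:switch} is $O(\iota R_*)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
While one action is clearly best, the agent can rarely afford to play the others. This leaves an interval in which the entries of some action are mostly unseen. The adversary then records the \emph{new} gains or losses of that action as revisions of those old entries. The totals stay exact, but the agent sees too few of the revisions to tell whether they add up to a gain or a loss.

\begin{restatable}{lemma}{lemlower}\label{lem:lower}
Let $n,k\ge1$ and $T'\ge2n$ be integers, and let $100\sqrt n\le\Delta\le n/(4k)$. For every agent there is an instance with $T'$ rounds, window $2n$ and $D=0$, whose reports at time $T'$ are exact, on which
\[
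R_k(T')\ge c\min\left\{k\Delta,\ KT'n/\Delta^2\right\}.
\]
\end{restatable}

\begin{theorem}\label{thm:lower}
Let $\Db\le dT$. For every bandit agent there is an instance with window $d$ and $D\le\Db$ on which $R_0(T)\ge c\min\{T,\sqrt{KT+\Db}\}$. For every $1\le S\le T$ there is such an instance on which
\[
R_S(T)\ge c\min\left\{T,\ \sqrt{S(KT+\Db)}+(S^2KTd)^{1/3}\right\}.
\]
\end{theorem}
\begin{proof}
We concatenate $J$ stages of length $T'=\lfloor T/J\rfloor$, each ending with exact reports, and give the remaining rounds zero loss. Once the earlier stages are fixed, the agent acts in the next one as a randomized agent for a fresh game. We can therefore choose the stages one at a time, and their regrets add. Comparators with $k$ switches per stage combine into one with at most $J(k+1)-1$ switches.

\emph{The square-root term.} This part is standard. With exact reports, a stage forces regret $\frac1{20}\min\{T',\sqrt{KT'}\}$ against a fixed action \citep[Theorem 5.1]{ACFS02}. Suppose that $m=\lfloor\Db/T\rfloor\ge1$, and split a stage into groups of $\min\{m,T'\}$ rounds. In each group a uniformly random one of the first two actions has loss $0$, and all other actions have loss $1$. Its reports are zero until the group ends, and exact from then on. The window is at most $m\le d$, and $\|E_t\|\le m$ gives $D\le\Db$. By Khintchine's inequality, the expected regret of the stage is at least $c\min\{T',\sqrt{mT'}\}$. Taking $J=1$ proves the first claim. Taking $J=S$ gives $R_S(T)\ge c\min\{T,\sqrt{S(KT+\Db)}\}$.

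\emph{The cube-root term.} Let $n=\lfloor d/2\rfloor$ and $\Delta=\max\{(KTn/S)^{1/3},100\sqrt n\}$. If $n=0$ or $\Delta>n/4$, then $d\le C\sqrt{KT/S}$, so $(S^2KTd)^{1/3}\le C\sqrt{SKT}$ and we are done. Otherwise set
\[
k=\min\left\{S,\left\lfloor\frac{n}{4\Delta}\right\rfloor\right\},\qquad J=\min\left\{\left\lfloor\frac{S+1}{k+1}\right\rfloor,\left\lfloor\frac{T}{2n}\right\rfloor\right\}.
\]
Both are at least $1$, and $Jk\ge c\min\{S,T/\Delta\}$. Using Lemma \ref{lem:lower} in each stage gives an instance with $D=0$ and
\[
R_S(T)\ge c\min\left\{S\Delta,\ T,\ KTn/\Delta^2\right\}.
\]
Here $S\Delta\ge(S^2KTn)^{1/3}$, and $KTn/\Delta^2$ equals either $(S^2KTn)^{1/3}$ or $KT/10^4$. Since $n\ge d/3$, the worse of the two constructions proves the second claim.
\end{proof}

\section{Applications}\label{sec:apps}
\subsection{Misattributed feedback}
Suppose that every loss is credited to the correct action within $m\le d$ rounds, but its allocation among rounds may be rewritten arbitrarily until they are $d$ rounds old. Then $\|E_t\|\le m$, while $\Lambda$ may be of order $dT$.
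\begin{corollary}
If $d\le K^{1/4}T^{3/4}$, a bandit agent can guarantee $R_0(T)=\widetilde{O}(\sqrt{(K+m)T})$ under misattribution. This is the rate for correctly attributed feedback with delay $m$.
\end{corollary}

\subsection{Optimistic delayed feedback}
Suppose that a hint $\tilde\ell_\tau$ stands in for $\ell_\tau$ during a delay of $d$ rounds. In \citep{BM25}, errors in the hints may cancel with full information but not with bandit feedback. Theorem \ref{thm:static} lets them cancel in both.
\begin{corollary}
If $d\le K^{1/4}T^{3/4}$ and $\Db\ge\sum_t\|\sum_{\tau=t-d}^{t-1}(\tilde\ell_\tau-\ell_\tau)\|_\infty$, a bandit agent can guarantee $R_0(T)=\widetilde{O}(\sqrt{KT+\Db})$.
\end{corollary}

\subsection{Feedback that never settles}
Taking $d=T$ in Theorems \ref{thm:switch} and \ref{thm:lower} removes every assumption on individual reports.
\begin{corollary}
Let $K\le T$ and $\Db\le T^2$. If the only constraint on the reports is $D\le\Db$, then the minimax value of $R_1(T)$ is $\widetilde{\Theta}(\sqrt{\Db}+K^{1/3}T^{2/3})$. The same upper bound holds for $R_0(T)$.
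\end{corollary}

\section{Discussion}
Accurate totals are enough for bandit learning, although the agent never observes them. Against a switching comparator, revisions are free up to a window of about $\sqrt{KT/S}$, and cost $(S^2KTd)^{1/3}$ beyond it. Against a fixed comparator they are free for much longer. The reason is that a neglected action must make up its deficit before it matters, and the agent profits while it does so.

One regime is left open. For a fixed comparator, $D=0$ and $d>K^{1/4}T^{3/4}$, our bounds are $\Omega(\sqrt{KT})$ and $\widetilde{O}(K^{1/3}d^{2/3})$. Our algorithms are also tuned using $d$, $\Db$ and $S$, and their guarantees hold in expectation against an oblivious adversary. It would be interesting to know what can be achieved without this tuning, or with high probability.

\appendix
\section{Deferred proofs from Section \ref{sec:ftrl}}
\subsection{Preliminaries}
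Admissibility implies
\begin{equation}\label{eq:small}
\frac1T\le\eta\le\epsilon^3q,\qquad\eta h=\frac{2\epsilon^3}{\iota\eta n}\le\frac{2\epsilon^3}{\iota},\qquad\frac{\eta^2n}{q}=\frac{\epsilon^3}{\iota},\qquad h\le T .
\end{equation}

\begin{fact}[Freedman \citep{F75}]\label{fact:freedman}
Let $\xi$ be a sum of martingale differences, each at most $a$ in absolute value, whose conditional variances sum to at most $v$. Then $\Pr[|\xi|>x]\le2\exp\left(-\frac{x^2}{2v+2ax/3}\right)$.
\end{fact}

Suppose that each of the at most $K$ coordinates of a vector $\xi$ satisfies these assumptions with $a=2h$ and $v=8n/q$. Then Eq. (\ref{eq:small}) gives
\begin{equation}\label{eq:conc}
\Pr\left[\eta\|\xi\|>\epsilon\right]\le2KT^{-1/(20\epsilon)}\le T^{-20}.
\end{equation}
This applies to $\xi=\Zh-\sum_\tau z_\tau$ for every table, since $Nqh^2=8n/q$. Whenever we discard the event in Eq. (\ref{eq:conc}), the quantity being averaged is at most $CT^5$. This follows from $\|\xi\|\le CT^2$ and from Lemma \ref{lem:reg}(b) with $\kappa\le2$. The event thus contributes at most $\eta$, which we include in the error terms.

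\subsection{The regularizer}
\lemreg*
\begin{proof}
(a) By the implicit function theorem $\mu$ is smooth, and
\[
\mu_i\triangleq\partial_i\mu=\frac{P_i\phi'(\theta_i)}{\sum_kP_k\phi'(\theta_k)}\le6F_i,\qquad\partial_iF_k=P_k\phi'(\theta_k)\left(\mu_i-\one[k=i]\right).
\]
The coordinates of $\partial_iF$ sum to zero and only the $i$-th can be negative, so $\|\partial_iF\|_1\le2P_i\phi'(\theta_i)\le6F_i$. The $\mu_i$ form a distribution, so each $\theta_k$ is $2$-Lipschitz in $\|\cdot\|$. The other two claims follow from $\frac12\le(\ln\phi)'\le3$ and $F_i\le F_i/F_j$.

(b) Let $\mathcal{O}=\{k:|\theta_k(x)|>\frac14\}$ and $y\in\mathcal{B}$. If $k\notin\mathcal{O}$, then $|\theta_k(y)|\le\frac12$. Hence $\phi'(\theta_k(y))=1$, $\phi''(\theta_k(y))=0$ and $F_k(y)\ge P_k/2$. This proves the last inequality. Differentiating again,
\[
\partial_i\partial_jF_k=P_k\phi''(\theta_k)\left(\mu_i-\one[k=i]\right)\left(\mu_j-\one[k=j]\right)+P_k\phi'(\theta_k)\,\partial_i\partial_j\mu .
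\]
The sum over $k$ is zero, and the second terms all have the same sign. So their $\ell_1$ norm is at most that of the first terms. By Eq. (\ref{eq:phi}) and part (a),
\[
\sup_{\mathcal{B}}\|\partial_i\partial_jF\|_1\le C\sum_{k\in\mathcal{O}}F_k(x)\left(F_i(x)+\one[k=i]\right)\left(F_j(x)+\one[k=j]\right).
\]
Summing over $i,j$ gives at most $C\kappa(x)$. Finally,
\[
-v^\top\nabla^2W(y)v=\min_{|m|\le\|v\|}\sum_kP_k\phi'(\theta_k(y))(v_k-m)^2,
\]
and $\Var_P(v)$ is the same expression with $\phi'$ replaced by $1$. The two differ by at most $4\|v\|^2\sum_{k\in\mathcal{O}}P_k|\phi'(\theta_k(y))-1|\le C\|v\|^2\kappa(x)$.

(c) The Hessian of $\Psi$ is diagonal, with $i$-th entry in $[\frac1{3p_i},\frac2{p_i}]$ by Eq. (\ref{eq:phi}). Hence its Bregman divergence satisfies $\frac13\KL\le\Br\le2\KL$. Also $\Psi(p)=\Br(p,P)$, which gives the second claim. Let $p=F(x)$ and $p'=F(x/2)$. Since $p$ is a minimizer in the relative interior of the simplex,
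\[
2W(x/2)=p'\cdot x+2\Psi(p')=W(x)+\Br(p',p)+\Br(p',P).
\]
Using $\KL(p'\|p)\ge\|\sqrt{p'}-\sqrt p\|_2^2$ and the triangle inequality, we get
\[
2W(x/2)-W(x)\ge c\left(\|\sqrt p-\sqrt P\|_2^2+\|\sqrt{p'}-\sqrt P\|_2^2\right).
\]
If $|\theta_k(x)|>\frac14$, then $p_k/P_k\notin[\frac34,\frac54]$, and so $(\sqrt{p_k}-\sqrt{P_k})^2\ge c(p_k+P_k)$. The same holds for $x/2$ and $p'$.
\end{proof}

\subsection{Dependence on the totals}
\lemsample*
\begin{proof}
Write $F_\alpha(y)=F(\alpha y)$, $\kappa=\kappa(\alpha X)$, and $\delta_if(y)=\frac{f(y+h\ee_i)-f(y-h\ee_i)}{2h}$. A superscript on $\Zh$ lists omitted rows. We have $\Pr[\hat z_\tau=\pm h\ee_i]=\frac q2\pm\frac{z_{\tau,i}}{2h}$, so for any function $f$,
\begin{equation}\label{eq:affine}
\E f(y+\hat z_\tau)=f(y)+\frac q2\sum_i\left(f(y+h\ee_i)+f(y-h\ee_i)-2f(y)\right)+\sum_iz_{\tau,i}\,\delta_if(y).
\end{equation}
This is affine in $z_\tau$, which is the purpose of the rounding. In particular, for flat tables,
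\begin{equation}\label{eq:flat}
\frac{\partial}{\partial Y_i}\E_Y[f(\Zh)]=\E_Y[\delta_if(\Zh^{-1})].
\end{equation}
Let $\bar F(Y)=\E_Y[F_\alpha(\Zh)]$. Lemma \ref{lem:reg}(a) gives $0\le\delta_iW_\alpha(y)\le2F_i(\alpha y)$ and $\|\delta_iF_\alpha(y)\|_1\le12\eta F_i(\alpha y)$. Hence
\begin{equation}\label{eq:lip}
\|\nabla V_\alpha\|_1\le2,\qquad\|\bar F(Y)-\bar F(Y')\|_1\le12\eta\|Y-Y'\| .
\end{equation}
So the left side of Eq. (\ref{eq:grad}) is at most $6$, and we may assume $\eta\nu\le\frac1{16}$.

\paragraph{Flattening the table.}
Let $\bar z$ be the average row, and interpolate by $z_\tau(s)=\bar z+s(z_\tau-\bar z)$ for $s\in[0,1]$. Put $A_{\tau,i}=\E_{z(s)}[\delta_iF_\alpha(\Zh^{-\tau})]$. By Eq. (\ref{eq:affine}),
\[
\frac{d}{ds}\E_{z(s)}[F_\alpha(\Zh)]=\sum_{\tau,i}(z_{\tau,i}-\bar z_i)A_{\tau,i}=\frac1{2N}\sum_{\tau\ne\tau'}\sum_i(z_{\tau,i}-z_{\tau',i})(A_{\tau,i}-A_{\tau',i}).
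\]
The sums $\Zh^{-\tau}$ and $\Zh^{-\tau'}$ are obtained from $\Zh^{-\tau,-\tau'}$ by adding row $\tau'$ and row $\tau$, respectively. A second use of Eq. (\ref{eq:affine}) therefore gives
\[
A_{\tau,i}-A_{\tau',i}=s\sum_j(z_{\tau',j}-z_{\tau,j})\,\E_{z(s)}\left[\delta_j\delta_iF_\alpha(\Zh^{-\tau,-\tau'})\right].
\]
The second difference is an average of $\alpha^2\partial_i\partial_jF$. All tables $z(s)$ have the same total, so outside the event in Eq. (\ref{eq:conc}) this average is over points within $\frac1{16}+\epsilon+4\eta h\le\frac18$ of $\alpha X$. Entries of the table differ by at most $4$. Applying Lemma \ref{lem:reg}(b) and integrating over $s$,
\begin{equation}\label{eq:step1}
\left\|\E_z[F_\alpha(\Zh)]-\bar F(N\bar z)\right\|_1\le C\eta^2n\kappa+C\eta .
\end{equation}

\paragraph{Comparing with the gradient.}
Let $Y$ lie on the segment from $X$ to $X+v$. Under the flat table with total $Y$, condition on $y=\Zh^{-1}$. With probability at least $1-T^{-20}$, the point $\alpha y$ is within $\frac1{16}$ of $\alpha X$. In that case Eq. (\ref{eq:affine}) and Lemma \ref{lem:reg} give
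\[
\left\|\E F_\alpha(y+\hat z_1)-F_\alpha(y)\right\|_1\le C\eta^2h^2\kappa+C\eta .
\]
Also, $\delta_iW_\alpha(y)$ is the average of $F_i(\alpha y+\alpha s\ee_i)$ over $s\in[-h,h]$. The linear term of its Taylor expansion averages to zero, so
\[
\sum_i\left|\delta_iW_\alpha(y)-F_i(\alpha y)\right|\le C\eta^2h^2\kappa .
\]
Averaging over $y$ and using Eq. (\ref{eq:flat}), we obtain $\|\bar F(Y)-\nabla V_\alpha(Y)\|_1\le C\eta^2h^2\kappa+C\eta$. Together with Eqs. (\ref{eq:lip}) and (\ref{eq:step1}) and $\|N\bar z-Y\|\le\nu+2$, this yields
\[
\left\|\E_z[F_\alpha(\Zh)]-\nabla V_\alpha(Y)\right\|_1\le C\eta(1+\nu)+C\eta^2(n+h^2)\kappa .
\]
Integrating along the segment proves Eq. (\ref{eq:grad}).

\paragraph{The value of the potential.}
Under the flat table with total $X$, let $\xi=\Zh-X$, which has mean zero. Taylor's formula, Eq. (\ref{eq:conc}) and Lemma \ref{lem:reg}(b) give
\begin{equation}\label{eq:taylor}
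\left|\E_X[W_\alpha(\Zh)]-W_\alpha(X)+\frac\alpha2\E_X[\Var_P(\xi)]\right|\le C\epsilon^2\kappa/\eta+C\eta .
\end{equation}
Because of the rounding, $\E_X[\xi\xi^\top]=Nqh^2I-XX^\top/N$. Since $\Var_P$ is a quadratic form,
\[
\E_0[\Var_P(\xi)]-\E_X[\Var_P(\xi)]=\Var_P(X)/N\in[0,2n].
\]
Now subtract Eq. (\ref{eq:taylor}) at $X=0$, where $W$ and $\kappa$ vanish, to get Eq. (\ref{eq:value}).
\end{proof}

\subsection{One block}
\leminner*
\begin{proof}
Let $\kappa_j=\kappa(\eta Y_j)+\kappa(\eta Y_j/2)\le4$ and $\Phi_j=\beta_jV_\eta(Y_j)+(1-\beta_j)V_{\eta/2}(Y_j)$, with $\beta_{n+1}=0$. Then $\kappa_1=\Phi_1=0$. By Eq. (\ref{eq:grad}),
\[
\E[p_j\cdot x_j]\le\Phi_{j+1}-\Phi_j-\frac1n\left(V_{\eta/2}-V_\eta\right)(Y_{j+1})+C\eta(1+\nu_j)+C\eta^2(n+h^2)\kappa_j .
\]
For small $\epsilon$, Eq. (\ref{eq:value}) and Lemma \ref{lem:reg}(c) give
\[
\left(V_{\eta/2}-V_\eta\right)(Y_{j+1})\ge c\,\kappa_{j+1}/\eta-C\eta n .
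\]
If $p_{j,i}<P_i/2$, then one of the two distributions in Eq. (\ref{eq:rule}) also gives $i$ less than $P_i/2$. So when $\eta\nu_j\le\frac1{16}$, Lemma \ref{lem:reg}(b) gives $\E[\omega_j]\le\kappa_j+\eta$. Otherwise $\omega_j\le1\le16\eta\nu_j$. We now sum over $j$, using $\eta/q\le1$ and $\sum_{j\le n}\kappa_{j+1}\ge\sum_{j\le n}\kappa_j$. The left side of the lemma is at most
\[
V_{\eta/2}(Y_{n+1})+C\eta\sum_j(1+\nu_j)+\frac1{\eta n}\left(-c+C\eta^3n^2+C\eta^3nh^2+\frac{\eta^2n}{q}\right)\sum_{j\le n}\kappa_j .
\]
By Eq. (\ref{eq:small}), the last two terms in the parentheses are at most $C\epsilon^3$. If $\eta^3n^2\le\epsilon$, the whole expression in parentheses is negative for small $\epsilon$. In any case it is at most $C\eta^3n^2$. Thus the last summand is at most $C\,\Xi$.

Finally, Eq. (\ref{eq:value}) and Lemma \ref{lem:reg}(c) at $x=\eta Y_{n+1}/2$ give $V_{\eta/2}(Y_{n+1})\le W_{\eta/4}(Y_{n+1})+C\eta n$ for small $\epsilon$. Since $\Psi\le2\KL(\cdot\|P)$,
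\[
W_{\eta/4}(Y)\le\min_p\left(p\cdot Y+\frac8\eta\KL(p\|P)\right)=\mix_{\eta/8}(P,Y).\qedhere
\]
\end{proof}

\section{Deferred proofs from Section \ref{sec:blocks}}
\subsection{Combining the blocks}
\lemouter*
\begin{proof}
By the definition of $\widehat M_b$, the multiplication in Eq. (\ref{eq:update}) preserves the total weight. Each update therefore adds exactly $K$ to it. Hence all weights lie in $[1,T^3]$, and $P_{b,i}\ge T^{-3}$ for $i\in\cA_b$.

Condition on $\cF_b$. Whatever the past, each round of $I_{b-1}\cup I_b$ is a $b$-probe of each $i\in\cA_b$ with probability $q$. So $\Zh_t$ is distributed as the rounded estimate of the fixed table in Eq. (\ref{eq:table}). By Eq. (\ref{eq:total}) and Lemma \ref{lem:inner},
\begin{equation}\label{eq:block}
G_b+\frac\eta q\sum_{t\in I_b}\E[\omega_t\mid\cF_b]\le\mix_{\eta/8}\Big(P_b,\sum_{t\in I_b}(\ell_t-u_t)\Big)+C(\eta n+\eta D_b+\Xi).
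\end{equation}
Part (a) follows, because $\mix_{\eta/8}(P_b,Y)\le Y_i+24\iota/\eta$ for each $i\in\cA_b$.

For (b), let $\xi=\Xh_b-X_b$, restricted to $\cA_b$. By Cauchy--Schwarz,
\[
\widehat M_b\ge\mix_{\eta/8}(P_b,X_b)+\mix_{\eta/8}(P_b,\xi).
\]
On $\cA_b$ we have $\pi_{t,i}\ge\max\{q,p_{t,i}/2\}$, so Eq. (\ref{eq:conc}) applies to $\xi$. When $\eta\|\xi\|\le1$, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mix_{\eta/8}(P_b,\xi)\ge P_b\cdot\xi-\eta\sum_iP_{b,i}\xi_i^2$. Moreover $\E[\xi\mid\cF_b]=0$, and
\[
\sum_iP_{b,i}\E[\xi_i^2\mid\cF_b]\le\sum_{t\in I_b}\E\left[\sum_i\frac{P_{b,i}}{\pi_{t,i}}\,\middle|\,\cF_b\right]\le4Kn+\frac1q\sum_{t\in I_b}\E[\omega_t\mid\cF_b].
\]
The discounts are nonnegative and $\mix$ is monotone, so we may replace the vector in Eq. (\ref{eq:block}) by $X_b$. The terms with $\omega_t$ then cancel, leaving $G_b\le\E[\widehat M_b\mid\cF_b]+r_b$.

By Eq. (\ref{eq:update}), the update for block $b$ changes $\ln w_i$ by at least $\frac\eta{16}\one[i\in\cA_b](\widehat M_b-\Xh_{b,i})$. (For the analysis, we perform this update for block $B$ too.) Since $0\le\ln w_i\le3\iota$, summing separately over the two parities gives
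\[
\sum_{b\in\mathcal{I}}\one[i\in\cA_b](\widehat M_b-\Xh_{b,i})\le96\iota/\eta\le\rho .
\]
Taking expectations proves (b), as $\cA_b$ is determined by $\cF_b$.
\end{proof}

\subsection{Fixed comparator}
\lemstatic*
\begin{proof}
Let $\Delta_{b,i}=g_{b+1,i}-g_{b,i}=X_{b,i}-(L_{b+1}^*-L_b^*)$. These numbers are deterministic, and $|\Delta_{b,i}|,|\Gamma_b|\le n$. We write $x^\pm=\max\{\pm x,0\}$.

\paragraph{The active sets.}
Apply Fact \ref{fact:freedman} with $a=n$ and $v=n^2$. With probability at least $1-T^{-20}$, the vector $\sum_{b'\le b-4}\Xh_{b'}$ is within $40\iota n$ of its mean. In that case $|\hat g_{b,i}-g_{b,i}|\le80\iota n+3n\le H$ for all $i$. Given $\hat g_b$, action $i$ is active with probability $\min\{1,e^{3-\hat g_{b,i}/H}\}$. With $v_{b,i}=e^{-g_{b,i}/H}$, it follows that
\begin{equation}\label{eq:prob}
\tfrac12v_{b,i}\le\Pr[i\in\cA_b]\le e^4v_{b,i}+T^{-20},\qquad\Pr[i\notin\cA_b]\le T^{-20}\ \text{ if }g_{b,i}\le2H .
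\end{equation}

\paragraph{The bound on $\Gamma$.}
We partition the blocks backwards, starting from $b^+=B+1$. Pick an action $i$ with $g_{b^+,i}=0$. Let $b^-$ be the largest $b<b^+$ with $g_{b,i}\ge H$, or $b^-=1$ if there is none. Then $g_{b,i}\le H+n\le2H$ for $b^-\le b<b^+$. By Lemma \ref{lem:outer}(b) and Eq. (\ref{eq:prob}),
\[
\sum_{b^-\le b<b^+}\E[\Gamma_b]\le\rho+\sum_{b^-\le b<b^+}\left(\Delta_{b,i}+r_b+T^{-18}\right)=\rho-g_{b^-,i}+\sum_{b^-\le b<b^+}\left(r_b+T^{-18}\right).
\]
If $b^->1$, then $g_{b^-,i}\ge H\ge\rho$, and we repeat with $b^-$ in place of $b^+$. Thus only the interval starting at block $1$ pays $\rho$, and $\Gamma\le\rho+r+1$.

\paragraph{The cost of probing.}
Let $Q=B\rho+r+1-\Gamma$. An action $j$ with $g_{b+1,j}=0$ has $\Delta_{b,j}\le0$ and $g_{b,j}\le n$. So it is active in block $b$ with probability at least $1-T^{-20}$. When it is, Lemma \ref{lem:outer}(a) gives
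\[
\rho+r_b-\Gamma_b\ge-\min_{i\in\cA_b}\Delta_{b,i}=\max_{i\in\cA_b}\Delta_{b,i}^-\ge0 .
\]
The left side is then at least $\Gamma_b^-$ as well. Taking expectations and summing, for every $i$,
\begin{equation}\label{eq:credit}
\sum_b\E[\Gamma_b^-]\le Q,\qquad\sum_b\Pr[i\in\cA_b]\,\Delta_{b,i}^-\le Q .
\end{equation}
In particular $Q\ge0$. Since $|\Delta_{b,i}|\le H$,
\[
H(v_{b,i}-v_{b+1,i})=Hv_{b,i}\left(1-e^{-\Delta_{b,i}/H}\right)\ge v_{b,i}\left(\tfrac12\Delta_{b,i}^+-2\Delta_{b,i}^-\right).
\]
The left side sums over $b$ to at most $H$. With Eqs. (\ref{eq:prob}) and (\ref{eq:credit}), this gives $\sum_bv_{b,i}\Delta_{b,i}^+\le2H+8Q$. Using Eq. (\ref{eq:prob}) again, together with $v_{b+1,i}\le e\,v_{b,i}$,
\begin{equation}\label{eq:probecost}
\sum_b\left(\Pr[i\in\cA_b]+\Pr[i\in\cA_{b+1}]\right)\Delta_{b,i}^+\le C(H+Q)+1 .
\end{equation}
Since $\cF_b$ determines $\gamma_b$, the regret equals
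\[
\sum_b\E\left[(1-\gamma_b)\Gamma_b+q\sum_{i\in\cA_b}\Delta_{b,i}+q\sum_{i\in\cA_{b+1}}\Delta_{b,i}+q_0\sum_{i\in[K]}\Delta_{b,i}\right].
\]
We have $-\gamma_b\Gamma_b\le2Kq\,\Gamma_b^-+Kq_0n$, and the last term in the brackets is at most $Kq_0n$. Eqs. (\ref{eq:credit}) and (\ref{eq:probecost}) now bound the regret by $\Gamma+CKq(H+Q)+6Kq_0T+1$.
\end{proof}

\subsection{Switching comparator}
\lemswitch*
\begin{proof}
Given the surveys and the offset, the thinned instance and the discounts are deterministic, and the window is still $d$. So Lemma \ref{lem:outer} applies conditionally.

\paragraph{The effect of thinning.}
The error $E_t'$ is a sum of at most $n$ independent terms and has mean $(1-Kq)E_t$. In each coordinate, every term is bounded by $1$ and has variance at most $Kq$. Fact \ref{fact:freedman} gives $\E\|E'_t\|\le\|E_t\|+C(\sqrt{Kqn\iota}+\iota)$. Since $\eta\iota\le\eta^2n\iota\le q$,
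\begin{equation}\label{eq:thin}
\eta\,\E[D']\le\eta D+CKqT .
\end{equation}
Next, the difference between $\widetilde Y_t$ and the total of the thinned table is a sum of at most $2n$ independent centered terms. In each coordinate, every term is bounded by $1/q$ and has variance at most $2/q$. So Eq. (\ref{eq:conc}) applies to it. Call round $t\in I_b$ \emph{good} if both this difference and $E'_t-E'_{s_b}$ have norm at most $1/\eta$, and \emph{bad} otherwise. This depends only on the surveys and the offset. Let $N_b$ be the number of bad rounds in $I_b$. By Eq. (\ref{eq:r}),
\begin{equation}\label{eq:bad}
\E\sum_bN_b\le2\eta\,\E[D']+1 .
\end{equation}

Now condition on the surveys and the offset. Let $Y_t^*=\min_iY_{t,i}$, and call $Y_{t,i}-Y_t^*$ the \emph{lag} of $i$. In a good round $\|\widetilde Y_t-Y_t\|\le2/\eta$ by Eq. (\ref{eq:total}). Hence all actions with lag at least $3\rho$ are discounted, and all discounted actions have lag at least $\rho$.

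\paragraph{Discounted actions are rarely played.}
In a good round, $\|\Zh_t-Y_t\|\le2/\eta$ with probability at least $1-T^{-20}$. Every discounted $i$ then has $\Zh_{t,i}\ge\min_j\Zh_{t,j}+\rho/2$. By Lemma \ref{lem:reg}(a), $p_{t,i}\le P_{b,i}T^3e^{-\eta\rho/8}\le P_{b,i}T^{-9}$. Therefore
\begin{equation}\label{eq:disc}
\sum_t\E[p_t\cdot u_t]\le2\sum_bN_b+1 .
\end{equation}

\paragraph{Large lags are rare.}
Fix a block, and let $\Omega_t$ be the maximum of $3\rho+1$ and the largest lag. It starts at its minimum possible value, and it rises by at most $3$ in any round. In a good round $Y^*_t$ does not decrease, because discounted actions have lag at least $\rho\ge2$. In such a round, every lag of at least $3\rho$ drops by at least $1$, and every other lag stays below $3\rho+1$. So $\Omega_t$ does not rise in a good round, and it drops by at least $1$ if some lag exceeds $4\rho$. It follows that at most $3N_b$ good rounds, and at most $4N_b$ rounds in all, have a lag above $4\rho$.

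\paragraph{Following the comparator.}
Extend the comparator to the padded rounds without adding switches. Suppose that it switches $k_b\ge1$ times inside block $b$. Consider the quantity $\min\{Y_{t,a_t^*},Y_t^*+4\rho\}$, which starts at $0$ and is never below $Y_t^*$. A switch raises it by at most $4\rho$. Adding the discounted loss of round $t$ raises it by at most $\ell'_{t,a^*_t}$ if no lag exceeds $4\rho$, and by at most $1$ otherwise. By Lemma \ref{lem:outer}(a),
\[
G_b\le\sum_{t\in I_b}\ell'_{t,a_t^*}+5\rho k_b+4N_b+r_b .
\]
The remaining blocks form at most $S+1$ intervals on each of which the comparator is constant, and we apply Lemma \ref{lem:outer}(b) to each interval. Adding Eq. (\ref{eq:disc}) and using $\ell'\le\ell$,
\[
\sum_t\E[p_t\cdot\ell_t']\le\sum_t\ell_{t,a_t^*}+(6S+1)\rho+6\sum_bN_b+r+1 .
\]
Finally, average over the surveys and the offset. Surveys and probes add at most $3KqT$ to the expected loss. Eqs. (\ref{eq:r}), (\ref{eq:thin}) and (\ref{eq:bad}), with $\Xi T/n\le\eta^2nT\le qT$, complete the proof.
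\end{proof}

\section{Deferred proofs from Section \ref{sec:lower}}
\lemlower*
\begin{proof}
Start with the instance $\ell_t=(0,\frac12,\dots,\frac12)$ with exact reports. Consider its first $\lfloor T'/n\rfloor-1\ge T'/(3n)$ consecutive intervals of length $n$. Suppose that in each of them, every action $i\ge2$ is played more than $n^2/(200\Delta^2)$ times in expectation. Then the regret against action $1$ is at least $cKT'n/\Delta^2$, and we are done. Otherwise fix an interval $I$ and an action $i\ge2$ for which this fails, and let $t_0\le T'-n$ be the last round of $I$. We modify the instance only after time $t_0$.

\paragraph{The instance.}
Draw a uniform sign $\sigma$ and, given $\sigma$, independent signs $v_\tau$ with mean $\sigma\Delta/n$ for $\tau\in I$. Let $m=\lfloor n/k\rfloor\ge2\Delta$. If $|\sum_\tau v_\tau|>m$, replace all $v_\tau$ by zero. By Chebyshev's inequality this happens with probability at most $n/\Delta^2\le10^{-4}$, for either value of $\sigma$. Let $Z$ be the final sum. The replacement cannot increase its distance from $\sigma\Delta$, so
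\begin{equation}\label{eq:Z}
|Z|\le m,\qquad\E|Z-\sigma\Delta|\le\sqrt n\le\Delta/100 .
\end{equation}
Split the $km$ rounds after $t_0$ into $k$ \emph{legs} of length $m$. Let $\zeta(t)$ start at $\zeta(t_0)=0$, rise linearly to $1$ on odd legs, fall linearly to $0$ on even legs, and stay constant after the last leg. For $t>t_0$ all actions have loss $\frac12$, except that
\[
\ell_{t,i}=\tfrac12+\tfrac12Z\left(\zeta(t)-\zeta(t-1)\right)\in[0,1].
\]
At times $t_0<t<t_0+km$, the reports about action $i$ are
\[
\ell_{\tau,i}^{(t)}=\tfrac12+\tfrac12v_\tau\zeta(t)\quad\text{for }\tau\in I,\qquad\ell^{(t)}_{\tau,i}=\tfrac12\quad\text{for }t_0<\tau\le t .
\]
All other reports are exact. At each of these times, both the reported total and the true total of action $i$ equal $\frac t2+\frac12Z\zeta(t)$. Thus $D=0$. Every report from time $t_0+km\le t_0+n$ onward is exact, so the window is $2n$.

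\paragraph{The agent's loss.}
The actions up to round $t_0+km$ depend on the new randomness only through those $v_\tau$ for which $a_\tau=i$. The set of such $\tau\in I$ is chosen before any $v_\tau$ is reported, so it is independent of $\sigma$ and $v$. Before the replacement, the relative entropy between the two distributions of one sign is at most $4\Delta^2/n^2$. For the agent's whole history it is therefore at most $1/50$, and Pinsker's inequality bounds the total variation distance between $\sigma=1$ and $\sigma=-1$ by $0.1$. The replacement adds at most $2\cdot10^{-4}$. Hence $|\E[\sigma\one[a_t=i]]|\le0.06$ during the legs, and Eq. (\ref{eq:Z}) gives
\[
\left|\E\left[Z\,\one[a_t=i]\right]\right|\le0.07\Delta .
\]
Action $1$ is best in every round up to $t_0$, and all actions are equal after the last leg. Since $|\zeta(t)-\zeta(t-1)|=1/m$ on the legs, the agent gains at most $0.035k\Delta$ over action $1$ in expectation.

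\paragraph{The comparator's loss.}
The comparator plays action $1$ until $t_0$, plays the better of actions $1$ and $i$ on each leg, and then stays where it is. It switches at most $k$ times. The distribution of $Z$ is symmetric, so its expected gain over action $1$ is $\frac k4\E|Z|\ge0.24k\Delta$. The expected regret is thus at least $0.2k\Delta$, and some realization of $(\sigma,v)$ gives a deterministic instance with at least this regret.
\end{proof}

\end{document}
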